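\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ox}{\overline{x}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\BB}{\overline{B}_{X^*}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator*{\Limsup}{Limsup}

\title{On the removal of $\eps$ from the Dini-Hadamard $\eps$-subdifferential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We construct in ZFC a Banach space on which, for every $\eps>0$, the Dini-Hadamard $\eps$-subdifferential of lower semicontinuous functions is densely nonempty and obeys the fuzzy sum rules, but which has a nowhere G\^ateaux differentiable equivalent norm. The negative of this norm has no Dini-Hadamard subgradient at any point. Thus Fabian's theorem, which allows one to put $\eps=0$ in the Fr\'echet theory, has no Dini-Hadamard counterpart. We also find the exact threshold. For differences of continuous convex functions, $\eps$ can be removed in all Banach spaces of density $\kappa$ if and only if $\kappa$ is less than the dominating number $\dd$. The same cardinal is the least density of a weakly Lindel\"of determined space which is not a G\^ateaux differentiability space.

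\section{Introduction}

In this paper we decide whether a Banach space which supports the calculus of the \textit{Dini-Hadamard $\eps$-subdifferential} $\partial^-_\eps$ for every $\eps>0$ must also support the calculus of the \textit{Dini-Hadamard subdifferential} $\partial^-=\partial^-_0$. Bo\c{t} and Nechita \cite{BN} described both objects by means of Treiman's \textit{sponges} \cite{Treiman} and computed them for a difference $g-h$ as a star-difference of subdifferentials of $g$ and $h$ (see also \cite{Penot}). Their formula has the same form for $\eps>0$ and for $\eps=0$, and it places no restriction on the Banach space. A star-difference may be empty, however. We show that when one asks whether subgradients exist, the two cases are different, even for $g=0$ and $h$ a norm.

The study of the spaces on which $\eps$-subgradients exist densely and satisfy a fuzzy sum rule goes back to Ioffe \cite{Ioffe83,Ioffe84}. In the Dini-Hadamard case they are known as \textit{weak subdifferentiability spaces} and \textit{weakly trustworthy spaces}. In the Fr\'echet case the parameter plays no role. Dense $\eps$-subdifferentiability for all $\eps>0$ characterizes Asplund spaces \cite{FZ}, and Fabian \cite{Fabian89} proved that in these spaces both the density and the sum rule hold with $\eps=0$. The Dini-Hadamard theory behaves in the same way in spaces with a G\^ateaux smooth norm, by the variational principle of Borwein and Preiss \cite{BP} (see also \cite{BZ}).

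Our main result, Theorem \ref{main}, gives a space on which the fuzzy calculus holds for all lower semicontinuous functions and all $\eps>0$, and which has an equivalent norm $N$ with $\partial^-(-N)(x)=\emptyset$ for every $x$. So a weakly trustworthy space need not be weak Asplund, or even a \textit{G\^ateaux differentiability space} in the sense of Larman and Phelps \cite{LP}. The space can have any density $\kappa\geq\dd$, where $\dd$ is the least number of compact sets which cover $\N^{\N}$. This is optimal. In every space of density less than $\dd$, dense $\eps$-subdifferentiability of all differences of continuous convex functions, for all $\eps>0$, implies their dense subdifferentiability. For density $\aleph_1$ the question is therefore independent of ZFC.

The example has an unconditional basis and is \textit{weakly Lindel\"of determined} (WLD). Argyros and Mercourakis \cite{AM} showed that a WLD space need not be weak Asplund. This does not rule out dense differentiability of convex functions, which by the theorem of Moors and Somasundaram \cite{MS} is a strictly weaker property. We obtain that all WLD spaces of density $\kappa$ are G\^ateaux differentiability spaces exactly when $\kappa<\dd$. It also follows that the theorem of Leach and Whitfield \cite{LW} on rough norms has no G\^ateaux version.

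Section 2 contains the definitions and two elementary lemmas. In Section 3 we remove $\eps$ in spaces of density less than $\dd$. In Section 4 we attach a Banach space to every weight on $\omega_1$, construct the norm $N$, and prove a variational principle which takes the place of the missing smooth renorming. From these we determine for which weights each of the two calculi holds, and deduce the main result and its consequences.

\section{Preliminaries}

Let $X$ be a real Banach space with dual $X^*$ and unit sphere $S_X$. We write $B(x,r)$ for the open ball, $\BB$ for the closed dual unit ball, and $\iota_A$ for the function equal to $0$ on $A$ and to $+\infty$ elsewhere. The \textit{density} of $X$ is the least cardinality of a dense subset. For $f:X\to\R\cup\{+\infty\}$, $\ox\in\dom f$ and $\eps\geq0$, put
$$d^-f(\ox;u):=\liminf_{v\to u,\ \tau\downarrow0}\frac{f(\ox+\tau v)-f(\ox)}{\tau},$$
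$$\partial^-_\eps f(\ox):=\{x^*\in X^*:\ \langle x^*,u\rangle\leq d^-f(\ox;u)+\eps\|u\|\ \text{ for all }u\in X\},$$
and $\partial^-:=\partial^-_0$. For $\gamma>0$ let
$$U(f,\ox,\gamma):=\{x\in B(\ox,\gamma):\ |f(x)-f(\ox)|<\gamma\}.$$

A set $S\subseteq X$ is a \textit{sponge} around $\ox$ if for each $u\neq0$ it contains $\ox+[0,r]B(u,r)$ for some $r>0$. By \cite[Theorem 3]{BN}, if $x^*\in\partial^-_\eps f(\ox)$ and $\gamma>0$, then
\begin{equation}\label{sponge}
f(x)-f(\ox)\geq\langle x^*,x-\ox\rangle-(\eps+\gamma)\|x-\ox\|
\end{equation}
on some sponge around $\ox$. If $L$ is a finite dimensional subspace, the compactness of its unit sphere then shows that \eqref{sponge} holds on a neighborhood of $\ox$ in $\ox+L$.

Trustworthiness is defined in several ways in the literature. We require all three of the usual properties. Our positive results establish all of them, and our negative results refute the first.

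\begin{definition}\label{trust}
Let $\eps\geq0$. We say that $\partial^-_\eps$ is \textit{trustworthy} on $X$ if the following statements hold for all lower semicontinuous $f_1,\dots,f_m:X\to\R\cup\{+\infty\}$, all $\ox\in\bigcap_i\dom f_i$ and all $\gamma>0$.

(T1) There is $x\in U(f_1,\ox,\gamma)$ with $\partial^-_\eps f_1(x)\neq\emptyset$.

(T2) If $\ox$ is a local minimizer of $\sum_if_i$ and all but at most one of the functions are Lipschitz near $\ox$, then there are $x_i\in U(f_i,\ox,\gamma)$ and $x_i^*\in\partial^-_\eps f_i(x_i)$ with $\|\sum_ix_i^*\|<\gamma$.

(T3) If $\eta\geq0$, $x^*\in\partial^-_\eta(\sum_if_i)(\ox)$ and $V$ is a weak$^*$ neighborhood of $0$, then there are $x_i\in U(f_i,\ox,\gamma)$ and $x_i^*\in\partial^-_\eps f_i(x_i)$ with $x^*\in\sum_ix_i^*+\eta\BB+V$.
\end{definition}

Let $h:X\to\R$ be continuous and convex, with subdifferential $\partial h$ and directional derivative $h'$. Its \textit{jump} at $x$ in the direction $u$ is
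$$\Delta_h(x;u):=h'(x;u)+h'(x;-u)=\inf_{\tau>0}\frac{h(x+\tau u)+h(x-\tau u)-2h(x)}{\tau}.$$
It is additive in $h$, upper semicontinuous in $x$ and a continuous seminorm in $u$. Moreover,
\begin{equation}\label{jump}
\Delta_h(x;u)=\max_{y^*,z^*\in\partial h(x)}\langle y^*-z^*,u\rangle,\qquad \diam\partial h(x)=\sup_{u\in S_X}\Delta_h(x;u).
\end{equation}
The function $h$ is G\^ateaux differentiable at $x$ exactly when this diameter is $0$. The space $X$ is a \textit{G\^ateaux differentiability space} if every continuous convex function on $X$ is G\^ateaux differentiable on a dense set. An equivalent norm $N$ is \textit{strongly rough} if $\inf_{x\in X}\diam\partial N(x)>0$.

The first lemma is the elementary convex case of the star-difference formula (compare \cite[Theorem 9]{BN}).

\begin{lemma}\label{dc}
Let $g,h:X\to\R$ be continuous and convex, $x\in X$ and $\eps\geq0$. Then
$$\partial^-_\eps(g-h)(x)=\{x^*\in X^*:\ x^*+\partial h(x)\subseteq\partial g(x)+\eps\BB\}.$$
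This set is nonempty if $\diam\partial h(x)\leq\eps$. Conversely, if $\partial^-_\eps(-h)(x)\neq\emptyset$, then $\diam\partial h(x)\leq2\eps$.
\end{lemma}

\begin{proof}
Both functions are locally Lipschitz, so $d^-(g-h)(x;u)=g'(x;u)-h'(x;u)$. Hence $x^*\in\partial^-_\eps(g-h)(x)$ means that $\langle x^*,u\rangle+h'(x;u)\leq g'(x;u)+\eps\|u\|$ for all $u$. The two sides are the support functions of the weak$^*$ compact convex sets $x^*+\partial h(x)$ and $\partial g(x)+\eps\BB$, which proves the formula. If $\diam\partial h(x)\leq\eps$, every element of $\partial g(x)-\partial h(x)$ belongs to the set. The last assertion is obtained with $g=0$.
\end{proof}

\begin{lemma}\label{fermat}
Let $\Psi:X\to\R$ be continuous and convex, and let $x\in\dom f$ be a local minimizer of $f+\Psi$. If $\diam\partial\Psi(x)\leq\eps$, then $-\partial\Psi(x)\subseteq\partial^-_\eps f(x)$.
\end{lemma}

\begin{proof}
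Since $\Psi$ is locally Lipschitz, $d^-f(x;u)\geq-\Psi'(x;u)$ for all $u\in X$. For $y^*\in\partial\Psi(x)$ we have $\Psi'(x;u)\leq\langle y^*,u\rangle+\eps\|u\|$, and the claim follows.
\end{proof}

The space $X$ is \textit{weakly Lindel\"of determined} if it has a linearly dense subset on which each $x^*\in X^*$ has countable support. The weak$^*$ compact subsets of $X^*$ are then Corson compact, and every nonempty Corson compact space has a $G_\delta$ point (see \cite{AM,Kalenda}).

We need the following facts from set theory (see \cite{Blass,Jech}). The \textit{dominating number} $\dd$ is the least cardinality of a cover of $\N^{\N}$ by compact sets. One has $\aleph_1\leq\dd\leq2^{\aleph_0}$, and Martin's axiom implies $\dd=2^{\aleph_0}$. Every nonempty Polish space is a continuous image of $\N^{\N}$, so it is a union of at most $\dd$ compact sets. A \textit{club} is a closed unbounded subset of $\omega_1$, and a subset of $\omega_1$ is \textit{stationary} if it meets every club. If $\Theta$ maps the finite sequences of countable ordinals into $\omega_1$, then the limit ordinals $\delta$ such that $\Theta(\alpha_1,\dots,\alpha_k)<\delta$ whenever $k\geq0$ and $\alpha_1,\dots,\alpha_k<\delta$ form a club. By Ulam's theorem, $\omega_1$ can be partitioned into an infinite sequence of stationary sets.

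\section{The difference of two convex functions in spaces of small density}

In this section we show that $\eps$ can be removed below $\dd$. The combinatorial part of the next proof is a form of Hurewicz's argument for covering properties \cite{Hurewicz}.

\begin{proposition}\label{menger}
Let $X$ have density less than $\dd$ and let $h:X\to\R$ be continuous and convex. Suppose that for every nonempty open $V\subseteq X$ and every $\eps>0$ there are nonempty open sets $V_j\subseteq V$, $j\in\N$, such that for each $u\in S_X$
\begin{equation}\label{eventually}
\sup_{x\in V_j}\Delta_h(x;u)\leq\eps\quad\text{for all sufficiently large }j.
\end{equation}
Then $h$ is G\^ateaux differentiable on a dense set.
\end{proposition}

\begin{proof}
Let $B_\emptyset$ be any closed ball of positive radius. We define such balls $B_\sigma$ for all finite sequences $\sigma$ of natural numbers. If $\sigma$ has length $n$, apply the hypothesis to the interior of $B_\sigma$ with $\eps=1/(n+1)$, and choose $B_{(\sigma,j)}\subseteq V_j$ of radius at most $1/(n+1)$. For each $u\in S_X$ there is then $\nu_u(\sigma)\in\N$ such that
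\begin{equation}\label{threshold}
\Delta_h(x;u)\leq\frac1{n+1}\quad\text{whenever }j\geq\nu_u(\sigma)\text{ and }x\in B_{(\sigma,j)}.
\end{equation}

Let $D$ be a dense subset of $S_X$ of cardinality less than $\dd$. For $u\in D$ and $\sigma$ of length $l$, let $A_{u,\sigma}$ consist of all $b\in\N^{\N}$ which extend $\sigma$ and satisfy $b_{n+1}<\nu_u(b_1,\dots,b_n)$ for every $n\geq l$. This set is closed, and by induction each coordinate takes only finitely many values on it. Hence it is compact. There are fewer than $\dd$ of these sets, so some $b\in\N^{\N}$ belongs to none of them. For each $u\in D$ we then have $b_{n+1}\geq\nu_u(b_1,\dots,b_n)$ for infinitely many $n$.

Let $x\in B_\emptyset$ be the common point of the balls $B_{(b_1,\dots,b_n)}$. By \eqref{threshold}, $\Delta_h(x;u)=0$ for all $u\in D$, and by continuity for all $u\in S_X$.
\end{proof}

\begin{theorem}\label{small}
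For a Banach space $X$ of density less than $\dd$ the following statements are equivalent:

(i) for all continuous convex $g,h:X\to\R$ and all $\eps>0$, $\partial^-_\eps(g-h)$ is nonempty on a dense set;

(ii) for all continuous convex $g,h:X\to\R$, $\partial^-(g-h)$ is nonempty on a dense set;

(iii) $X$ is a G\^ateaux differentiability space;

(iv) every nonempty weak$^*$ compact subset of $X^*$ has a $G_\delta$ point in its relative topology.

\noindent In particular, all four statements hold if $X$ is WLD.
\end{theorem}

\begin{proof}
The implication (iii)$\Rightarrow$(ii) follows from Lemma \ref{dc}, and (ii)$\Rightarrow$(i) is clear.

(i)$\Rightarrow$(iii). Given $h$, $V$ and $\eps$, Lemma \ref{dc} provides $x\in V$ with $\diam\partial h(x)<\eps$. Since $\Delta_h(\cdot;u)$ is upper semicontinuous, the sets $V_j:=V\cap B(x,1/j)$ satisfy \eqref{eventually}. So Proposition \ref{menger} applies.

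(iii)$\Rightarrow$(iv). The support function of a nonempty weak$^*$ compact set $M$ is G\^ateaux differentiable at some $x$. The maximizers of $\langle\cdot,x\rangle$ on $M$ form a nonempty $G_\delta$ subset of $M$. They are subgradients of the support function at $x$, so there is only one.

(iv)$\Rightarrow$(iii). Let $h$ be continuous and convex. Let $\Phi$ be a minimal norm-to-weak$^*$ upper semicontinuous mapping with nonempty compact values which is contained in $\partial h$. We use two standard properties of $\Phi$ (see \cite[Section 7]{Phelps} and \cite[Chapter 3]{FabianBook}). First, $\partial h(x)$ is the weak$^*$ closed convex hull of $\Phi(x)$. Second, if $V$ is open and a weak$^*$ open set $W$ meets $\Phi(V)$, then $\Phi(V')\subseteq W$ for some nonempty open $V'\subseteq V$.

Let $V$ and $\eps$ be given. We may assume that $h$ is Lipschitz on $V$, so that the weak$^*$ closure $M$ of $\Phi(V)$ is compact. A $G_\delta$ point $x^*$ of $M$ has a decreasing neighborhood base $(W_j\cap M)_{j\in\N}$ in $M$, with $W_j$ weak$^*$ open. Each $W_j$ meets $\Phi(V)$, so there are nonempty open sets $V_j\subseteq V$ with $\Phi(V_j)\subseteq W_j\cap M$. For fixed $u\in S_X$ and large $j$, the inequality $|\langle y^*-x^*,u\rangle|\leq\eps/2$ holds for all $y^*\in W_j\cap M$, and hence for all $y^*\in\partial h(V_j)$. This gives \eqref{eventually}, and Proposition \ref{menger} applies again.
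\end{proof}

\section{Spaces in which $\eps$ cannot be removed}

Throughout this section we fix a cardinal $\kappa\geq\dd$ and a \textit{weight} $w:\omega_1\to[0,1]$. We first define a Banach space $X_w$. Then we study the nonsmooth norms on it, and after that its subdifferential calculus.

For $\alpha<\omega_1$ let $T_\alpha$ be the set of all continuous strictly increasing functions $t$ from the ordinal interval $[0,\alpha]$ into the real interval $[0,1)$ with $t(0)=0$. It is a $G_\delta$ subset of the separable Banach space $C([0,\alpha])$, and so it is Polish in the topology of uniform convergence. Let $T:=\bigcup_{\alpha<\omega_1}T_\alpha$. For $t\in T_\alpha$ put
$$\hgt t:=\alpha,\qquad\rho(t):=t(\alpha),$$
and for $\beta\leq\alpha$ let $t|\beta$ be the restriction of $t$ to $[0,\beta]$. We write $s\preceq t$ if $t$ extends $s$. The tree $T$ has the following two properties.

\smallskip
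(P1) If $t\in T$, $\hgt t<\beta<\omega_1$ and $\rho(t)<r<1$, then there is $t'\in T_\beta$ with $t\preceq t'$ and $\rho(t')=r$.

(P2) A nonempty countable chain $b\subseteq T$ with $\sup_{s\in b}\rho(s)<1$ has an upper bound $t$ with $\hgt t=\sup_{s\in b}\hgt s$ and $\rho(t)=\sup_{s\in b}\rho(s)$.
\smallskip

For (P1), choose positive numbers $c_\xi$, $\hgt t\leq\xi<\beta$, with sum $r-\rho(t)$, and put $t'(\zeta):=\rho(t)+\sum_{\hgt t\leq\xi<\zeta}c_\xi$ for $\hgt t<\zeta\leq\beta$. For (P2), take the union of the chain, and extend it by continuity if the chain has no largest element.

Take pairwise disjoint sets $\Gamma_\alpha$, $\alpha<\omega_1$, of cardinality $\kappa$, and let $\Gamma$ be their union. Since $\kappa\geq\dd$, we can choose nonempty compact sets $K_a$, not necessarily distinct, such that
\begin{equation}\label{cover}
T_\alpha=\bigcup_{a\in\Gamma_\alpha}K_a\qquad(\alpha<\omega_1).
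\end{equation}
We say that $t\in T$ \textit{passes through} $K_a$ if some $s\preceq t$ belongs to $K_a$. For $x\in\ell_2(\Gamma)$, $s\in T_\alpha$ and $t\in T$, put
$$m_s(x):=w(\alpha)\max\{|x(a)|:\ a\in\Gamma_\alpha,\ s\in K_a\},\qquad q_t(x):=\sum_{s\preceq t}m_s(x),$$
$$\|x\|:=\max\Big\{\|x\|_2,\ \sup_{t\in T}q_t(x)\Big\}.$$
The last expression dominates $\|\cdot\|_2$ and is lower semicontinuous for coordinatewise convergence. Hence the vectors on which it is finite form a Banach space.

\begin{definition}
The space $X_w$ is the closure of the finitely supported vectors in this Banach space.
\end{definition}

The unit vectors $e_a$, $a\in\Gamma$, form a normalized $1$-unconditional basis of $X_w$, and $X_w$ has density $\kappa$. The vectors supported in $\Gamma_\alpha$ form a Hilbert space $H_\alpha$, since $\|\cdot\|=\|\cdot\|_2$ on them. We denote by $X_{<\delta}$ the closed subspace of the vectors supported in $\bigcup_{\alpha<\delta}\Gamma_\alpha$. Supports are countable, so each vector belongs to $X_{<\delta}$ for some $\delta<\omega_1$.

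\begin{proposition}\label{wld}
The space $X_w$ is WLD.
\end{proposition}

\begin{proof}
Suppose that $x^*\in X_w^*$ and $c>0$ are such that $A:=\{a\in\Gamma:|\langle x^*,e_a\rangle|\geq c\}$ is uncountable. Each set $A\cap\Gamma_\alpha$ is finite, because $H_\alpha$ is a Hilbert space. So for every $\delta<\omega_1$ we can choose $a_\delta\in A\cap\bigcup_{\alpha>\delta}\Gamma_\alpha$. By compactness,
$$\min\{s(\delta+1)-s(\delta):\ s\in K_{a_\delta}\}>0.$$
For some $n\in\N$ this minimum is at least $1/n$ for uncountably many $\delta$. A given index equals $a_\delta$ for only countably many $\delta$, so there are such ordinals $\delta_1,\delta_2,\dots$ with distinct indices $a_{\delta_i}$.

Any $t\in T$ passes through at most $n$ of the sets $K_{a_{\delta_i}}$, since the intervals $(t(\delta_i),t(\delta_i+1))$ are disjoint subsets of $[0,1)$. Therefore $\|\sum_{i\leq l}\pm e_{a_{\delta_i}}\|\leq\max\{\sqrt l,n\}$ for all signs. This gives $cl\leq\|x^*\|\max\{\sqrt l,n\}$ for all $l$, which is impossible. Thus every functional has countable support on the basis.
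\end{proof}

The next proposition supplies the nonsmooth norms. Each of them is a supremum over nodes of $T$. A square root in the definition forces $m_t(x)=0$ at a maximizing node $t$, and this produces a corner.

\begin{proposition}\label{corner}
For every club $C\subseteq\omega_1$ there is an equivalent norm $N$ on $X_w$ with the following property: for each $x\in X_w$ there is $\alpha\in C$ such that
$$\diam\partial N(x)\geq\tfrac12w(\alpha).$$
\end{proposition}

\begin{proof}
By (P1), fix $t_0\in T$ with $\hgt t_0\in C$ and $\rho(t_0)=1/4$. Let $T^C:=\{t\in T:\ t_0\preceq t,\ \hgt t\in C\}$. For $t\in T^C$ define the seminorm
$$N_t(x):=(1-\rho(t))\bigg(\|x\|+\sum_{s\in T^C,\ s\preceq t}\Big(1+\sqrt{\rho(t)-\rho(s)}\Big)m_s(x)\bigg),$$
and put $N:=\sup_{t\in T^C}N_t$. Since
\begin{equation}\label{Nbounds}
N_{t_0}(x)\geq\tfrac34\|x\|\quad\text{and}\quad N_t(x)\leq3(1-\rho(t))\|x\|,
\end{equation}
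$N$ is an equivalent norm and $\diam\partial N(0)\geq3/2$. Fix $x\neq0$.

\textit{Step 1: the supremum is attained at a node $t$ with $\rho(t)\leq3/4$.} Choose $t_n\in T^C$ such that $N_{t_n}(x)\to N(x)$ and $\rho(t_n)$ converges to some $r$. By \eqref{Nbounds}, $1/4\leq r\leq3/4$. Let $x\in X_{<\delta}$ and consider the countable set $A:=\{\alpha\in C:\ \hgt t_0\leq\alpha<\delta\}$. For $\alpha\in A$ put $\mu_n(\alpha):=m_{t_n|\alpha}(x)$ if $\alpha\leq\hgt t_n$, and $\mu_n(\alpha):=0$ otherwise. Passing to a subsequence, we assume that $\mu_n(\alpha)\to\mu(\alpha)$ for every $\alpha\in A$. Let $A^+:=\{\alpha\in A:\mu(\alpha)>0\}$.

If $\alpha\in A^+$ and $n$ is large, then $t_n|\alpha\in K_a$ for some $a\in\Gamma_\alpha$ with $w(\alpha)|x(a)|=\mu_n(\alpha)>\mu(\alpha)/2$. Only finitely many $a$ satisfy $w(\alpha)|x(a)|>\mu(\alpha)/2$, and the sets $K_a$ are compact. After a further diagonal extraction we may therefore assume, for every $\alpha\in A^+$, that this index $a$ is eventually independent of $n$ and that $t_n|\alpha$ converges uniformly to some $s_\alpha\in K_a$. Then
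$$s_\alpha\in T^C,\qquad m_{s_\alpha}(x)\geq\mu(\alpha),\qquad\rho(s_\alpha)=\lim_nt_n(\alpha)\leq r.$$
The nodes $s_\alpha$ are limits of restrictions of one sequence, so together with $t_0$ they form a chain. By (P2) and the closedness of $C$, this chain has an upper bound in $T^C$ at which $\rho\leq r$. Using (P1) if necessary, we obtain an upper bound $t\in T^C$ with $\rho(t)=r$.

The series $\sum_\alpha\mu_n(\alpha)$ converge uniformly in $n$. Indeed, if $y$ is finitely supported and $F$ is the finite set of those $\alpha$ for which $\Gamma_\alpha$ meets the support of $y$, then
$$\sum_{\alpha\in A\setminus F}\mu_n(\alpha)\leq q_{t_n}(x-y)\leq\|x-y\|.$$
We can thus pass to the limit term by term, and obtain
$$N(x)=(1-r)\bigg(\|x\|+\sum_{\alpha\in A^+}\Big(1+\sqrt{r-\rho(s_\alpha)}\Big)\mu(\alpha)\bigg)\leq N_t(x).$$

\textit{Step 2: $m_t(x)=0$.} Write $N(x)=N_t(x)=(1-r)Q$. For $0<\theta<1-r$, property (P1) gives $t'\in T^C$ with $t\preceq t'$ and $\rho(t')=r+\theta$. In passing from $t$ to $t'$, the coefficient of $m_t(x)$ in the sum grows from $1$ to $1+\sqrt\theta$, and no other coefficient in the sum decreases. Hence
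$$(1-r)Q\geq N_{t'}(x)\geq(1-r-\theta)\big(Q+\sqrt\theta\,m_t(x)\big).$$
This means that $(1-r-\theta)m_t(x)\leq\sqrt\theta\,Q$. Letting $\theta\downarrow0$ proves the claim.

\textit{Step 3: the corner.} Let $\alpha:=\hgt t\in C$. We may assume that $w(\alpha)>0$. By \eqref{cover} there is $a\in\Gamma_\alpha$ with $t\in K_a$, and Step 2 gives $x(a)=0$. For every $\tau\in\R$ we therefore have $\|x+\tau e_a\|\geq\|x\|$ and $m_t(x+\tau e_a)=w(\alpha)|\tau|$, while the other terms of $N_t$ are unchanged. Consequently
$$N(x+\tau e_a)\geq N_t(x+\tau e_a)\geq N(x)+\tfrac14w(\alpha)|\tau|.$$
So $\Delta_N(x;e_a)\geq w(\alpha)/2$, and \eqref{jump} finishes the proof.
\end{proof}

We turn to the calculus. Since a smooth norm is in general not available, we construct norms which are almost smooth at the points of a prescribed subspace $X_{<\delta}$. Put
$$p(x):=\sup_{t\in T}\big(1-\tfrac12\rho(t)\big)q_t(x),\qquad\varphi_0(x):=\|x\|_2^2+p(x)^2.$$
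Then $p$ is a seminorm, $\varphi_0$ is the square of a norm, and $\frac14\|x\|^2\leq\varphi_0(x)\leq2\|x\|^2$.

\begin{lemma}\label{above}
Let $\delta<\omega_1$.

(i) For every $\beta>\delta$ and $a\in\Gamma_\beta$ there is $c>0$ such that, for all $x\in X_{<\delta}$ and $\tau\in\R$,
$$\varphi_0(x+\tau e_a)\leq\varphi_0(x)+c\tau^2.$$

(ii) For all $x\in X_{<\delta}$ and $u\in H_\delta$,
$$\varphi_0(x+u)\leq\varphi_0(x)+2w(\delta)\sqrt{\varphi_0(x)}\,\|u\|+2\|u\|^2.$$
\end{lemma}

\begin{proof}
(i) By compactness, $\eta:=\min\{s(\beta)-s(\delta):s\in K_a\}$ belongs to $(0,1)$. If $t$ does not pass through $K_a$, then $q_t(x+\tau e_a)=q_t(x)$. If it does, then $q_t(x+\tau e_a)\leq q_{t|\delta}(x)+|\tau|$ and
$$1-\tfrac12\rho(t)\leq1-\tfrac12\rho(t|\delta)-\tfrac12\eta\leq\big(1-\tfrac12\eta\big)\big(1-\tfrac12\rho(t|\delta)\big).$$
It follows that
$$p(x+\tau e_a)\leq\max\big\{p(x),\ (1-\tfrac12\eta)p(x)+|\tau|\big\}\leq\max\{p(x),\ 2|\tau|/\eta\}.$$
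Since $\|x+\tau e_a\|_2^2=\|x\|_2^2+\tau^2$, we can take $c:=1+4/\eta^2$.

(ii) This follows from $\|x+u\|_2^2=\|x\|_2^2+\|u\|^2$ and $p(x+u)\leq p(x)+w(\delta)\|u\|$.
\end{proof}

The directions below $\delta$ are smoothed one level at a time. Given a sequence $(\alpha_k)_{k\geq1}$ of countable ordinals, define
\begin{equation}\label{infconv}
\varphi_k(x):=\inf_{z\in H_{\alpha_k}}\big\{\varphi_{k-1}(x-z)+2\cdot8^k\|z\|^2\big\}\qquad(k\geq1).
\end{equation}
Note that $\varphi_k$ depends only on $\alpha_1,\dots,\alpha_k$. By induction, it is nonnegative, convex, even and homogeneous of degree two, so it is the square of a seminorm. Also $\varphi_k\leq\varphi_{k-1}\leq2\|\cdot\|^2$. From
$$\varphi_{k-1}(x)\leq(1+8^{-k})\varphi_{k-1}(x-z)+(1+8^k)\varphi_{k-1}(z)$$
we get $\varphi_{k-1}\leq(1+8^{-k})\varphi_k$. As $\prod_{k\geq1}(1+8^{-k})<2$, this gives
\begin{equation}\label{phibounds}
\tfrac18\|x\|^2\leq\varphi_k(x)\leq2\|x\|^2,\qquad0\leq\varphi_{k-1}(x)-\varphi_k(x)\leq2\cdot8^{-k}\|x\|^2.
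\end{equation}
Thus $\varphi_k$ converges, uniformly on bounded sets, to the square $\varphi$ of an equivalent norm. We have $\frac18\|x\|^2\leq\varphi(x)\leq2\|x\|^2$, and so every element of $\partial\varphi(x)$ has norm at most $4\|x\|$.

\begin{definition}
Let $\delta<\omega_1$ be a limit ordinal. The function $\varphi$ is called a \textit{$\delta$-gauge} if it is obtained from a sequence with $\{\alpha_k:k\geq1\}=[0,\delta)$.
\end{definition}

\begin{lemma}\label{gauge}
If $\varphi$ is a $\delta$-gauge and $x\in X_{<\delta}$, then $\diam\partial\varphi(x)\leq6w(\delta)\|x\|$.
\end{lemma}

\begin{proof}
Both inequalities of Lemma \ref{above} pass from $\varphi_{k-1}$ to $\varphi_k$ with the same constants. To see this, apply them at $x-z\in X_{<\delta}$, where $z\in H_{\alpha_k}$, add $2\cdot8^k\|z\|^2$, and take the infimum over $z$. In (ii) one first bounds $\varphi_{k-1}(x-z)$ under the square root by the whole expression in the braces in \eqref{infconv}. The inequalities therefore hold for $\varphi$. They give $\Delta_\varphi(x;e_a)=0$ for $a\in\Gamma_\beta$, $\beta>\delta$, and
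\begin{equation}\label{level}
\Delta_\varphi(x;u)\leq4w(\delta)\sqrt{\varphi(x)}\,\|u\|\leq6w(\delta)\|x\|\|u\|\qquad(u\in H_\delta).
\end{equation}

Next let $u\in H_{\alpha_j}$. Using $z\pm u$ in \eqref{infconv} and the parallelogram identity, we obtain
$$\varphi_k(y+u)+\varphi_k(y-u)\leq2\varphi_k(y)+4\cdot8^j\|u\|^2\qquad(y\in X_w)$$
for $k=j$. The inequality passes to each later $k$ if one uses the same $z$ at the three points, and then it passes to $\varphi$. Hence $\Delta_\varphi(x;u)=0$.

If $y^*,z^*\in\partial\varphi(x)$, it follows that $y^*-z^*$ vanishes at every $e_a$ with $a\notin\Gamma_\delta$. The coordinate projection onto $H_\delta$ has norm one, so \eqref{level} gives $\|y^*-z^*\|\leq6w(\delta)\|x\|$.
\end{proof}

To use Lemma \ref{gauge} we need a minimizer over the whole space which lies in $X_{<\delta}$, although the function being minimized depends on $\delta$. The following variational principle achieves this with $\delta$ in any given stationary set.

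\begin{proposition}\label{vp}
Let $E\subseteq\omega_1$ be stationary, let $\lambda\geq1$, and let $B\subseteq X_w$ be a closed ball of radius at most $1/2$. Let $F:X_w^m\to\R\cup\{+\infty\}$ be lower semicontinuous and bounded below, with $\emptyset\neq\dom F\subseteq B^m$. Then there are $\delta\in E$, a $\delta$-gauge $\varphi$ and points $y,y^1,y^2,\ldots\in\dom F\cap(X_{<\delta})^m$ such that $y$ minimizes over $X_w^m$ the function
$$G(x):=F(x)+\lambda\sum_{i=2}^m\varphi(x_i-x_1)+\frac1\lambda\sum_{n=1}^\infty2^{-n}\sum_{i=1}^m\varphi(x_i-y_i^n).$$
\end{proposition}

\begin{proof}
By recursion on $k\geq0$ we assign a point $y^{k+1}$ to every finite sequence $(\alpha_1,\dots,\alpha_k)$ of countable ordinals. Let $y^1,\dots,y^k$ be the points assigned to its proper initial segments, and put
$$G_k(x):=F(x)+\lambda\sum_{i=2}^m\varphi_k(x_i-x_1)+\frac1\lambda\sum_{n=1}^k2^{-n}\sum_{i=1}^m\varphi_k(x_i-y_i^n).$$
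Choose $y^{k+1}\in\dom F$ with $G_k(y^{k+1})\leq\inf G_k+8^{-k}$. Let $\Theta(\alpha_1,\dots,\alpha_k)$ be the least $\beta$ with $y^{k+1}\in(X_{<\beta})^m$.

Since $E$ is stationary, it contains a limit ordinal $\delta$ which is closed under $\Theta$. Fix an enumeration $(\alpha_k)_{k\geq1}$ of $[0,\delta)$. It determines a $\delta$-gauge $\varphi$, functions $G_k$ and points $y^k$, and all these points belong to $(X_{<\delta})^m$.

For $k\geq1$ and $x\in\dom F$, \eqref{phibounds} gives
$$G_k(x)=G_{k-1}(x)+\frac{2^{-k}}\lambda\sum_{i=1}^m\varphi_k(x_i-y_i^k)-R_k(x),\qquad0\leq R_k(x)\leq4m\lambda\,8^{-k}.$$
Using this at $y^{k+1}$ and at $y^k$, we find
\begin{align*}
\inf G_{k-1}+\frac{2^{-k}}\lambda\sum_{i=1}^m\varphi_k(y_i^{k+1}-y_i^k)-4m\lambda\,8^{-k}&\leq G_k(y^{k+1})\leq G_k(y^k)+8^{-k}\\
&\leq G_{k-1}(y^k)+8^{-k}\leq\inf G_{k-1}+9\cdot8^{-k}.
\end{align*}
Hence $\sum_i\|y_i^{k+1}-y_i^k\|^2\leq8\lambda(4m\lambda+9)4^{-k}$, and $(y^k)$ converges to some $y\in(X_{<\delta})^m$. Since $G_k\to G$ uniformly on $\dom F$, we have $G(y^k)\to\inf G$. The function $G$ is lower semicontinuous, so $G(y)=\inf G<+\infty$.
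\end{proof}

For $\eps\geq0$ we now consider the following condition on the weight:
\begin{equation}\label{H}
\{\alpha<\omega_1:\ Mw(\alpha)\leq\eps\}\ \text{ is stationary for every }M>0.
\end{equation}
For $\eps=0$ it says that $w$ vanishes on a stationary set. For $\eps>0$ it does not depend on the value of $\eps$.

\begin{proposition}\label{calculus}
If $\eps\geq0$ and \eqref{H} holds, then $\partial^-_\eps$ is trustworthy on $X:=X_w$.
\end{proposition}

\begin{proof}
Let $f_1,\dots,f_m$, $\ox$ and $\gamma$ be as in Definition \ref{trust}. If $\eps>0$, we may replace it by any smaller positive number. So in each step we assume that $\eps\leq\gamma/4$.

\textit{Step 1: a decoupled minimization rule.} Suppose that all $f_i$ are bounded below on a closed ball $B$ with center $\ox$ and radius in $(0,1/2]$, and that
\begin{equation}\label{decoupled}
\liminf_n\sum_{i=1}^mf_i(x_i^n)\geq\sum_{i=1}^mf_i(\ox)\quad\text{whenever }x_i^n\in B\text{ and }\|x_i^n-x_1^n\|\to0\text{ for all }i.
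\end{equation}
We show that the conclusion of (T2) holds.

Put $f_{m+1}:=\frac\gamma4\|\cdot-\ox\|$ and $F(x):=\sum_{i=1}^{m+1}(f_i+\iota_B)(x_i)$. For each positive integer $\lambda$ apply Proposition \ref{vp}, with $m+1$ variables, to the stationary set
$$E:=\{\alpha<\omega_1:\ 6(m\lambda+1)w(\alpha)\leq\eps\}.$$
We obtain $\delta$, $\varphi$, $y$ and $y^n$, all depending on $\lambda$. The inequality $G(y)\leq G(\ox,\dots,\ox)$ yields
\begin{equation}\label{compare}
\sum_{i=1}^mf_i(y_i)+\frac\gamma4\|y_{m+1}-\ox\|+\frac\lambda8\sum_{i=2}^{m+1}\|y_i-y_1\|^2\leq\sum_{i=1}^mf_i(\ox)+\frac{2(m+1)}\lambda.
\end{equation}
Let $\lambda\to\infty$. Since the functions are bounded below on $B$, we have $\|y_i-y_1\|\to0$. Then \eqref{decoupled} and \eqref{compare} give $y_{m+1}\to\ox$, so $y_i\to\ox$ for all $i$. Lower semicontinuity and \eqref{compare} now give $f_i(y_i)\to f_i(\ox)$. Fix $\lambda>8(m+1)/\gamma$ so large that each $y_i$ belongs to $U(f_i,\ox,\gamma)$ and to the interior of $B$.

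Define continuous convex functions by $\psi_i:=\lambda^{-1}\sum_n2^{-n}\varphi(\cdot-y_i^n)$ and
$$\Psi_1:=\psi_1+\lambda\sum_{i=2}^{m+1}\varphi(y_i-\cdot),\qquad\Psi_i:=\psi_i+\lambda\varphi(\cdot-y_1)\quad(2\leq i\leq m+1).$$
Fixing all variables of $G$ but one shows that $y_i$ is a local minimizer of $f_i+\Psi_i$. The vectors $y_i-y_1$ and $y_i-y_i^n$ belong to $X_{<\delta}$ and have norm at most $1$. By dominated convergence, the directional derivatives of $\psi_i$ can be computed term by term. Thus the elements of $\partial\psi_i(y_i)$ have norm at most $4/\lambda$, and by \eqref{jump} and Lemma \ref{gauge},
$$\diam\partial\Psi_i(y_i)\leq6(m\lambda+1)w(\delta)\leq\eps\qquad(1\leq i\leq m+1).$$

Choose $z_i^*\in\partial\psi_i(y_i)$ for all $i$ and $v_i^*\in\lambda\partial\varphi(y_i-y_1)$ for $i\geq2$, and put $v_1^*:=-\sum_{i\geq2}v_i^*$. Then $z_i^*+v_i^*\in\partial\Psi_i(y_i)$, so Lemma \ref{fermat} gives $x_i^*:=-z_i^*-v_i^*\in\partial^-_\eps f_i(y_i)$. The function $f_{m+1}$ is $\gamma/4$-Lipschitz, whence $\|x_{m+1}^*\|\leq\gamma/4+\eps\leq\gamma/2$. Therefore
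$$\Big\|\sum_{i=1}^mx_i^*\Big\|\leq\Big\|\sum_{i=1}^{m+1}z_i^*\Big\|+\|x_{m+1}^*\|\leq\frac{4(m+1)}\lambda+\frac\gamma2<\gamma.$$

\textit{Step 2: properties (T2) and (T1).} The assumptions of (T2) imply \eqref{decoupled} on a small ball, so (T2) holds. For (T1), choose $r\in(0,\gamma)$ such that $f_1>f_1(\ox)-\gamma/2$ on the closed ball with center $\ox$ and radius $r$. Ekeland's principle on this ball gives a point $z$ with $\|z-\ox\|\leq r/2$ and $f_1(z)\leq f_1(\ox)$ which is a local minimizer of $f_1+(\gamma/r)\|\cdot-z\|$. Applying (T2) to this sum at $z$, with $\gamma/2$ in place of $\gamma$, gives (T1).

\textit{Step 3: property (T3).} Choose a finite dimensional subspace $L\subseteq X$ and decrease $\gamma$ so that $L^\perp+3\gamma\BB\subseteq V$. Put
$$g(x):=-\langle x^*,x-\ox\rangle+(\eta+\gamma)\|x-\ox\|+\iota_{\ox+L}(x).$$
By \eqref{sponge}, $\ox$ minimizes $f_1+\dots+f_m+g$ on a small closed ball $B$ centered at $\ox$, on which all these functions are bounded below. The set $B\cap\dom g$ is compact. Passing to convergent subsequences and using lower semicontinuity, we see that these $m+1$ functions satisfy \eqref{decoupled}.

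Step 1 gives $x_i\in U(f_i,\ox,\gamma)$, $x_i^*\in\partial^-_\eps f_i(x_i)$, $z\in\ox+L$ and $z^*\in\partial^-_\eps g(z)$ with $\|\sum_ix_i^*+z^*\|<\gamma$. For $u\in L$ we have $\langle z^*+x^*,u\rangle\leq(\eta+\gamma+\eps)\|u\|$. By the Hahn-Banach theorem, $z^*+x^*\in L^\perp+(\eta+2\gamma)\BB$. Hence
\[x^*-\sum_{i=1}^mx_i^*\in L^\perp+(\eta+3\gamma)\BB\subseteq\eta\BB+V.\qedhere\]
\end{proof}

We can now say exactly for which weights each calculus holds.

\begin{theorem}\label{classification}
Let $w:\omega_1\to[0,1]$ be arbitrary.

(a) The following are equivalent: the set $\{\alpha:w(\alpha)=0\}$ is stationary; $\partial^-$ is trustworthy on $X_w$; $X_w$ is a G\^ateaux differentiability space; every equivalent norm on $X_w$ has a point of G\^ateaux differentiability.

(b) The following are equivalent: the set $\{\alpha:w(\alpha)\leq c\}$ is stationary for every $c>0$; $\partial^-_\eps$ is trustworthy on $X_w$ for every $\eps>0$; $X_w$ has no equivalent strongly rough norm.
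\end{theorem}

\begin{proof}
In both lists the first statement implies the second by Proposition \ref{calculus}. The remaining forward implications follow from (T1) and Lemma \ref{dc}, or are trivial. If the first statement of (a) fails, then $w>0$ on a club, and the norm of Proposition \ref{corner} is nowhere G\^ateaux differentiable. If the first statement of (b) fails, then $w>c$ on a club for some $c>0$, and that norm is strongly rough.
\end{proof}

The main result is obtained from a weight which satisfies the condition in (b) but not the one in (a).

\begin{theorem}\label{main}
For every cardinal $\kappa\geq\dd$ there is a WLD Banach space $X$ of density $\kappa$, with a $1$-unconditional basis, which has the following two properties.

(a) The Dini-Hadamard $\eps$-subdifferential is trustworthy on $X$ for every $\eps>0$.

(b) There is an equivalent norm $N$ on $X$ which is nowhere G\^ateaux differentiable. Consequently, $\partial^-(-N)(x)=\emptyset$ for every $x\in X$.

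\noindent No Banach space of density less than $\dd$ has both properties.
\end{theorem}

\begin{proof}
Partition $\omega_1$ into stationary sets $E_1,E_2,\dots$, put $w:=1/n$ on $E_n$, and let $X:=X_w$. This space is WLD by Proposition \ref{wld}. For every $c>0$ the set $\{\alpha:w(\alpha)\leq c\}$ contains some $E_n$, whereas $w$ has no zero. So (a) and (b) follow from Theorem \ref{classification} and Lemma \ref{dc}. The last assertion follows from (T1) and Theorem \ref{small}.
\end{proof}

\begin{corollary}\label{sharp}
For an infinite cardinal $\kappa$ the following statements are equivalent:

(i) $\kappa<\dd$;

(ii) in every Banach space of density $\kappa$ in which $\partial^-_\eps(g-h)$ is densely nonempty for all continuous convex $g,h$ and all $\eps>0$, the same holds for $\eps=0$;

(iii) every Banach space of density $\kappa$ on which $\partial^-_\eps$ is trustworthy for all $\eps>0$ is a G\^ateaux differentiability space;

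(iv) every WLD space of density $\kappa$ is a G\^ateaux differentiability space.

\noindent For $\kappa=2^{\aleph_0}$ these statements are false. For $\kappa=\aleph_1$ they are false under the continuum hypothesis, and true under Martin's axiom with $2^{\aleph_0}>\aleph_1$.
\end{corollary}

\begin{proof}
If $\kappa<\dd$, then (ii)--(iv) hold by Theorem \ref{small}. If $\kappa\geq\dd$, the space of Theorem \ref{main} violates all three. The final assertions follow from the facts about $\dd$ recalled in Section 2.
\end{proof}

\begin{remark}
The counterexample satisfies the $\eps$-calculus for all lower semicontinuous functions. The positive result below $\dd$ concerns differences of continuous convex functions, and we make no claim there about arbitrary lower semicontinuous functions.
\end{remark}

\begin{remark}
A space on which some continuous convex function is nowhere Fr\'echet differentiable has an equivalent rough norm, that is, a norm which fails to be Fr\'echet differentiable by a uniform amount at all points (see \cite{LW} and \cite[Chapter I]{DGZ}). The space of Theorem \ref{main} has a nowhere G\^ateaux differentiable norm but no strongly rough one, so the G\^ateaux version of this statement is false. On the other hand, the weight $w\equiv1$ gives a WLD space which does have a strongly rough norm.
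\end{remark}

\begin{remark}
Several ingredients of the construction have earlier sources. The tree $T$ is a variant of Kurepa's tree of well-ordered sets of rationals (see \cite{Todorcevic}). Norms defined by sums along chains occur in the examples of Argyros and Mercourakis \cite{AM}, and Haydon \cite{Haydon} used trees to exclude G\^ateaux smooth renormings. Here the coordinates are indexed by compact sets of nodes, which lowers the density from $2^{\aleph_0}$ to $\dd$. Proposition \ref{vp} follows the iteration of Borwein and Preiss \cite{BP}, and the device of changing the norm during an iteration appears in \cite{PPN}. Closing off a countable construction at an ordinal from a stationary set is familiar from the work of Fleissner and Kunen \cite{FK} on Baire spaces. The decoupling argument in Proposition \ref{calculus} is the standard one (see \cite{Ioffe84,BZ}).
\end{remark}

We end with two consequences for notions used in \cite{BN}. For a multivalued mapping $\Phi:X\rightrightarrows X^*$, let $\Limsup_{x\to_f\ox}\Phi(x)$ be the intersection over $\gamma>0$ of the weak$^*$ closures of $\Phi(U(f,\ox,\gamma))$. Ioffe's \textit{$A$-subdifferential} is
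$$\partial^Af(\ox):=\bigcap_{L}\ \bigcap_{\eps>0}\ \Limsup_{x\to_f\ox}\partial^-_\eps(f+\iota_{x+L})(x),$$
where $L$ runs through the finite dimensional subspaces of $X$. The representation below is due to Ioffe \cite{Ioffe86} for weakly trustworthy spaces, and we include its short proof. The new assertion is that $\eps$ cannot be omitted from it.

\begin{corollary}\label{approx}
Let $X$ and $N$ be as in Theorem \ref{main}. For every lower semicontinuous $f$ and every $\ox\in\dom f$,
$$\partial^Af(\ox)=\bigcap_{\eps>0}\ \Limsup_{x\to_f\ox}\partial^-_\eps f(x).$$
For $f=-N$ and every $\ox\in X$, this set is nonempty, while $\Limsup_{x\to_f\ox}\partial^-f(x)=\emptyset$.
\end{corollary}

\begin{proof}
The inclusion ``$\supseteq$'' holds because $\partial^-_\eps f(x)\subseteq\partial^-_\eps(f+\iota_{x+L})(x)$. Conversely, let $x^*\in\partial^Af(\ox)$, let $\eps,\gamma>0$, and let $V$ be a convex symmetric weak$^*$ neighborhood of $0$. Choose $L$ with $L^\perp\subseteq V$. There are $x\in U(f,\ox,\gamma)$ and $y^*\in(x^*+V)\cap\partial^-_\eps(f+\iota_{x+L})(x)$. All $\eps$-subgradients of $\iota_{x+L}$ belong to $L^\perp+\eps\BB$. So (T3) gives $x_1\in U(f,\ox,2\gamma)$ with
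$$y^*\in\partial^-_\eps f(x_1)+2\eps\BB+2V\subseteq\partial^-_{3\eps}f(x_1)+2V.$$
Thus $x^*+3V$ meets $\partial^-_{3\eps}f(x_1)$, which proves the equality.

For the Lipschitz function $f=-N$, the sets on the right-hand side are weak$^*$ compact and nested, and they are nonempty by (T1). Hence their intersection is nonempty. The last assertion follows from Theorem \ref{main}(b).
\end{proof}

\begin{remark}
Following \cite{BN}, call $\ox$ a \textit{spongiously local $\eps$-blunt minimizer} of $f$ if $f(x)\geq f(\ox)-\eps\|x-\ox\|$ on a sponge around $\ox$. The optimality conditions of \cite{BN} concern points which have this property for all $\eps>0$ at once. In the space of Theorem \ref{main}, let $D_\eps$ be the set of points which are spongiously local $\eps$-blunt minimizers of $-N-x^*$ for some $x^*\in X^*$. By (T1) and \eqref{sponge}, $D_\eps$ is dense for every $\eps>0$. At a point $x\in D_\eps$ we have $\Delta_N(x;u)\leq2\eps\|u\|$ for all $u$. Since $N$ is nowhere G\^ateaux differentiable, $\bigcap_{\eps>0}D_\eps=\emptyset$.
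\end{remark}

\end{document}
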